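\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[breaklinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Opt}{\mathrm{Opt}}

\title{Distributionally Robust Online Contextual Bandits:\\ The Limits of Batch Policy Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contextual bandit algorithms reach large policy classes through a batch optimizer, which returns the best policy for a weighted dataset. We ask whether this subroutine suffices for optimal online learning when the environment shifts during deployment. With $d$ actions, $N$ policies and $T$ rounds, regret $O(\sqrt{dT\log N})$ is statistically attainable under arbitrary shifts. Whether polynomially many optimizer calls can attain it when the contexts are known in advance has been open since 2016. We prove that they cannot. Once $\log N$ exceeds $(T/d)^{1/4}$ by a logarithmic factor, the best possible regret is $\Theta(T^{2/3}(d\log N)^{1/3})$. If the environment passes through $B$ stationary markets, the best possible regret is, up to constants, the smaller of this quantity and $\sqrt{BdT\log N}$, the cost of starting afresh in every market. The lower bound allows improper learners with unlimited computation between calls, and for rich classes it allows exponentially many calls. Up to a logarithm, the $T^{2/3}$ bound persists when all environments lie in a Kullback--Leibler ball of any fixed positive radius around a known distribution.
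\end{abstract}

\section{Introduction}

A personalized decision rule is rarely used only on the population from which it was learned. Si, Zhang, Zhou and Blanchet \cite{si} address this by learning, from logged bandit data, the policy with the best worst-case value over a Kullback--Leibler (KL) ball of environments. That policy is fixed before deployment and does not improve once the actual shift becomes visible. They suggest complementing it with online learning and leave this for future work. They also identify what an online method should avoid: a cold start that discards everything learned elsewhere. Two examples illustrate the goal.

$\bullet$ \textit{Staged Market Entry.} A firm launches a recommendation service in one country after another. It knows the launch calendar and each country's demographics. It would like to do as well as the best single rule in a rich class without paying the full cost of exploration in every country.

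$\bullet$ \textit{Outreach to a Known Roster.} A campaign works through a voter file city by city and picks one message for each voter. All covariates are available on the first day, but only the response to the chosen message is ever observed.

\subsection{Main Challenges}

Statistically, the goal is attainable. The Exp4 algorithm \cite{auer} has regret $O(\sqrt{dT\log N})$ however the environment changes. But Exp4 keeps a weight for each of the $N$ policies, which is impractical for trees or linear rules. Scalable methods use the class only through a batch optimizer, called an \emph{oracle}. In a fixed environment this loses essentially nothing \cite{dudik,agarwal}. The two kinds of shift stand as follows.
\begin{enumerate}
\item \textbf{Concept drift.} Suppose that the covariate distribution is fixed and can be sampled, while rewards change arbitrarily. For a decade the best oracle-based regret grew as $T^{2/3}$ \cite{slks,bhss}. Banihashem and Hajiaghayi \cite{bh} recently obtained near-optimal regret.
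\item \textbf{Covariate shift.} Arbitrary, unannounced contexts defeat oracle-based methods even with full feedback \cite{hk}. One therefore assumes that the contexts are known in advance, as in the examples. This is the \emph{transductive} setting \cite{kk}. With full feedback and two actions, an oracle then gives the optimal regret $O(\sqrt{T\log N})$ \cite{cbs,rss}. With bandit feedback, Syrgkanis, Luo, Krishnamurthy and Schapire \cite{slks} obtain $O((dT)^{2/3}(\log N)^{1/3})$.
\end{enumerate}
The paper \cite{slks} treats both settings and poses the attainability of $O(\sqrt{dT\log N})$ as an open problem. What remains of that problem is the following question.
\textit{If the covariate shifts are announced, can a batch policy optimizer be turned into a statistically optimal online learner?}

\subsection{Our Message and Managerial Insights}

The answer is no. Theorem~\ref{thm:main} shows that an algorithm making $q$ oracle calls over $B$ stationary markets has worst-case regret at least a constant times
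\begin{equation}\label{eq:rate}
\min\left\{\sqrt{BdT\log N},\quad T^{2/3}(d\log N)^{1/3},\quad \log N\sqrt{\frac{dT}{\log (qT)}}\right\}.
\end{equation}
The first term is attained by restarting in every market, and the second by exploring uniformly at a fixed rate. Hence, unless the third term is the smallest, \eqref{eq:rate} is the exact order of the best possible regret, with no logarithmic gap.

The result has three practical readings. First, in the worst case, no general-purpose method built on a batch optimizer improves on the better of these two simple strategies. When there are few markets, the cold start must be paid in each one, although the data would allow it to be avoided. Second, for rich classes, average regret $\Delta$ takes of order $d\log N/\Delta^3$ rounds rather than $d\log N/\Delta^2$. Third, assuming a small KL shift does not remove the obstacle (Theorem~\ref{thm:kl}).

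The proof exploits a gap between counting and optimizing. We construct a family of about $e^{\ell}$ policies that a fixed linear objective cannot favor over roughly $e^{O(\ell/m)}$ random policies. This lets us hide $m$ independent learning problems behind one another while increasing $\log N$ by only a constant factor.

The result has two limits. It concerns algorithms that use the class as a black box, so it does not restrict methods tailored to a particular class. Also, when $\log N$ is much smaller than both $B$ and $(T/d)^{1/4}$, our bounds do not match. In that range we prove a loss of $\sqrt{\log N/\log(qT)}$ relative to Exp4, which does not exclude regret $\sqrt T\,\mathrm{poly}(d,\log N)$.

\subsection{Related Work}

The offline framework of \cite{si} has been extended to unknown propensities \cite{kallus,mandal} and to pure concept drift \cite{wang}. These works study the statistical error of a fixed robust policy. We study the cost of adapting to the shifts that actually occur.

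Oracle-based algorithms for adversarial contextual bandits begin with \cite{bistro,sks}. Related positive results cover unknown i.i.d.\ contexts \cite{buzaglo} and, with full feedback, contexts constrained by a density ratio \cite{hhsy} or an $f$-divergence \cite{bp}. Our Algorithm~\ref{alg} is a variant of random playout \cite{rss,slks} with the one-coordinate noise of \cite{bhss}. We include it to match the lower bound and claim no novelty for it.

Oracle lower bounds in online learning originate with Hazan and Koren \cite{hk}. Oracle complexity has since been studied for smoothed adversaries \cite{hhsy}, agnostic classification \cite{ahr} and realizable transductive learning \cite{wu}. These works concern full feedback. Since full feedback permits regret $O(\sqrt{T\log N})$ in our setting, such bounds cannot yield \eqref{eq:rate}.

Several of our ingredients have precedents. Hiding a chain of successively better experts is the idea of \cite{hk}. Comparing the oracle with a truncated one is standard in convex optimization lower bounds \cite{nem}. The limited accuracy of counting by optimization is studied in \cite{bs}, and our decoys form an $\epsilon$-net in the sense of \cite{hw}. The new elements are the masking estimate (Lemmas~\ref{lem:moment} and~\ref{lem:mask}) and a bandit problem that satisfies it while remaining as hard as its cardinality allows.

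\section{A Distributionally Robust Formulation of Online Contextual Bandits}

\subsection{Contextual Bandits Across Markets}

Let $\A=\{0,\dots,d-1\}$ be the set of actions, with addition modulo $d$, and let $\X$ be a finite ordered set of contexts. An \emph{environment} is a distribution of $(X,Y(0),\dots,Y(d-1))$ on $\X\times[0,1]^d$. The $T$ rounds are split into consecutive intervals called \emph{markets}. The pairs $(X_t,Y_t)$ are independent, with distribution $\P_j$ in market $j$.

Before the first round, the decision maker is told $\X$, the intervals, the covariate distribution of each market, and the entire \emph{roster} $X_1,\dots,X_T$. In round $t$ she chooses any action $A_t\in\A$ and observes $Y_t(A_t)$. Her regret against a policy class $\Pi\subseteq\A^{\X}$ is
\[
R\triangleq\max_{\pi\in\Pi}\E\sum_{t=1}^T Y_t(\pi(X_t))-\E\sum_{t=1}^T Y_t(A_t).
\]
Throughout, $d,T,N\ge2$ and $q,B\ge1$ are integers, and logarithms are natural.

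\subsection{Batch Policy Optimization}

A \emph{score} is a function $\theta:\X\times\A\to\mathbf R$. For a map $\omega$ from a subset of $\X$ to $\A$, we write $\theta(\omega)=\sum_x\theta(x,\omega(x))$, where the sum runs over the domain of $\omega$.

\begin{definition}
The oracle $\Opt(\theta)$ returns the complete table of the lexicographically first maximizer of $\theta(\pi)$ over $\pi\in\Pi$. A $q$-call algorithm is a possibly randomized algorithm that knows a bound $N\ge|\Pi|$ and otherwise accesses $\Pi$ only through at most $q$ adaptive oracle calls, whatever answers it receives. Its other computation is unrestricted.
\end{definition}

This oracle is at least as strong as those of \cite{agarwal,bistro,slks,bh}. It also supports the policy update in Algorithm~2 of \cite{si}. That update minimizes a ratio of two scores, which bisection reduces to a sequence of calls. With $NdT$ calls one can list all behaviors of $\Pi$ on the roster and run Exp4, so the budget $q$ is the only obstacle to regret $O(\sqrt{dT\log N})$.

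\subsection{Distributionally Robust Regret}

\begin{definition}
Fix $d,T,N$. The minimax regret $R^*(B,q)$ is the infimum over $q$-call algorithms of the supremum of $R$ over all $\X$, all classes with $|\Pi|\le N$, and all sequences of at most $B$ markets. The distributionally robust regret $R^*_{\rm DRO}(\delta,q)$ is defined in the same way with any number of markets, subject to
\[
\P_j\in\mathcal U_{\P_0}(\delta)\triangleq\{\P\ll\P_0: D(\P\|\P_0)\le\delta\}\quad\text{for all } j.
\]
Here $D$ is the KL-divergence, and the nominal environment $\P_0$ is part of the instance and is disclosed to the algorithm.
\end{definition}

The set $\mathcal U_{\P_0}(\delta)$ is the uncertainty set of \cite{si}. Disclosing $\P_0$ amounts to providing unlimited historical data.

\section{Oracle-Based Policy Learning}

\subsection{Algorithm}

Assume $T\ge d\log N$ and let $w=2d\,(T/(d\log N))^{1/3}\ge 2d$. Let $\varphi_{t,a}$ be the score with $\varphi_{t,a}(\pi)=w\one\{\pi(X_t)=a\}$. Let $\xi_t$ be a random score that equals each of the $2d$ scores $\pm\varphi_{t,a}$ with probability $1/w$, and is zero otherwise.

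\begin{algorithm}[ht]
\caption{Uniform Exploration with Random Playout}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Roster $X_1,\dots,X_T$. Set $\theta_0\gets0$.
\FOR{$t=1,\dots,T$}
\STATE Draw fresh independent $\xi_{t+1},\dots,\xi_T$ and let $\pi_t\gets\Opt(\theta_{t-1}+\sum_{s>t}\xi_s)$.
\STATE With probability $d/w$, play a uniform action $A_t$ and set $\theta_t\gets\theta_{t-1}+Y_t(A_t)\varphi_{t,A_t}$.
\STATE Otherwise, play $A_t=\pi_t(X_t)$ and set $\theta_t\gets\theta_{t-1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Performance Guarantee}

\begin{proposition}\label{prop:upper}
Suppose $T\ge d\log N$. Algorithm~\ref{alg} makes $T$ calls and has regret at most $5T^{2/3}(d\log N)^{1/3}$ for any number of markets. If also $N\ge T$, then restarting the algorithm of \cite{agarwal} in each of $B$ markets makes at most $T^C$ calls and has regret at most $C\sqrt{BdT\log N}$, where $C\ge1$ is a universal constant.
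\end{proposition}

The proof is in Appendix~\ref{app:upper}.

\section{Lower Bound}\label{sec:lower}

\subsection{Main Theorem}

We fix $c=10^{-6}$ and make no attempt to optimize constants.

\begin{theorem}\label{thm:main}
Suppose $T\ge d\log N$ and $\log(qT)\le c\log N$. Then
\[
R^*(B,q)\ge c\,\min\left\{\sqrt{BdT\log N},\quad T^{2/3}(d\log N)^{1/3},\quad \log N\sqrt{\frac{dT}{\log (qT)}}\right\}.
\]
The bound holds even if rewards are binary, $|\X|\le T^5+1$, and the conditional distribution of the rewards given the context is the same in all markets.
\end{theorem}

Combining Theorem~\ref{thm:main} with Proposition~\ref{prop:upper} gives the exact rate.

\begin{corollary}
Suppose in addition that $q\ge T^C$ and $\min\{B,(T/(d\log N))^{1/3}\}\le\log N/\log(qT)$. Then, up to universal constants,
\[
R^*(B,q)\asymp\min\left\{\sqrt{BdT\log N},\ T^{2/3}(d\log N)^{1/3}\right\}.
\]
\end{corollary}

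To see how large $q$ may be, let $B=T$ and $\Delta=(d\log N/T)^{1/3}$. Exp4 has average regret $O(\Delta^2)$, whereas every algorithm with $qT\le N^{c\Delta}$ has worst-case average regret at least $c\Delta$. For example, with two actions and $\log N\asymp\sqrt T$, Exp4 has regret $O(T^{3/4})$, while $\exp(\Omega(T^{1/3}))$ calls still leave regret $\Omega(T^{5/6})$.

\begin{remark}
An expected maximum is at least the maximum of the expectations. Hence, for every algorithm, some fixed sequence of contexts and rewards forces the same bound on the regret against the best policy in hindsight. Theorem~\ref{thm:main} therefore answers the question of \cite{slks} negatively in the transductive setting, even if logarithmic factors are allowed.
\end{remark}

\subsection{The Hard Instance}\label{sec:instance}

The construction uses a number $\varepsilon\in(0,1]$ and integers $B,m,\ell$ such that
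\begin{equation}\label{eq:params}
\max\{8,B\}\le m\le T,\qquad 12\log T\le\ell\le T,\qquad d\le T,\qquad 16\varepsilon T\le B\ell m^2(d-1).
\end{equation}
These conditions imply $T\ge40$. Theorem~\ref{thm:main} needs only $\varepsilon=1$. Set
\[
M=4^\ell T^9,\qquad \eta=\frac1{qT^3},\qquad v=\frac{16\log M}{m}+4\log\frac{md}{\eta},\qquad \Gamma=\left\lceil \frac{3T^{12}e^{4v}}{\eta}\right\rceil .
\]
All random choices below are mutually independent.

\paragraph{Contexts.} The set $\X$ consists of an idle context $x_0$ and disjoint regions $\X_1,\dots,\X_B$, each of size $T^4$. The $B$ markets have lengths as equal as possible, so each has at most $2T/B$ rounds. In market $j$, the context is uniform on $\X_j$ with probability $\varepsilon$, and equals $x_0$ otherwise.

\paragraph{Designs.} Each $x\in\X_j$ receives a \emph{safe action} $\sigma(x)$ uniform on $\A$, a \emph{segment} $S(x)$ uniform on $\{1,\dots,m\}$, and Bernoulli$(1/4)$ bits $z_1(x),\dots,z_M(x)$. These variables form the \emph{design} of market $j$, and the restrictions of $z_1,\dots,z_M$ to $\X_j$ are its \emph{words}. A \emph{cell} is a pair $(s,b)$ with $1\le s\le m$ and $1\le b\le d-1$. For $u=(s,b,i)$, where $(s,b)$ is a cell and $1\le i\le M$, define
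\[
\pi_{j,u}(x)=\sigma(x)+b\,z_i(x)\one\{S(x)=s\},\qquad x\in\X_j .
\]

\paragraph{Rewards.} Market $j$ has a uniformly random \emph{secret} $u_j=(s_j,b_j,i_j)$, and we write $\pi_j^*=\pi_{j,u_j}$. Given the instance and the context, rewards are independent Bernoulli variables. At $x_0$, all means are $1/2$. At $x\in\X_j$, the mean of $Y(a)$ is
\[
\begin{cases}
1/2 & \text{if } a=\sigma(x),\\
z_{i_j}(x) & \text{if } S(x)=s_j \text{ and } a=\sigma(x)+b_j,\\
1/4 & \text{otherwise.}
\end{cases}
\]
We generate the rewards by comparing these means with independent uniform variables, which we call the \emph{reward noise}.

\paragraph{Policies.} Let $\X_{>j}=\X_{j+1}\cup\dots\cup\X_B$. Let $\D_j$ be a list of $\Gamma^{B-j}$ uniformly random maps $\X_{>j}\to\A$, called \emph{decoys}. In particular, $\D_B$ contains only the empty map. Every policy plays action $0$ at $x_0$. Writing a policy as the tuple of its restrictions, define
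\[
\Pi_j=\left\{(\pi_1^*,\dots,\pi_{j-1}^*,\pi_{j,u},\omega): u \text{ arbitrary},\ \omega\in\D_j\right\},\qquad \Pi=\Pi_1\cup\dots\cup\Pi_B .
\]
The comparator $\pi^*=(\pi_1^*,\dots,\pi_B^*)$ belongs to $\Pi_B$.

\subsection{Why the Instance Is Hard}

Every member of $\Pi_{j+1}$ displays $\pi_j^*$. We must therefore show that the oracle never returns such a member during market $j$. A union bound over the next market's words would require $\D_j$ to be about $M$ times larger than $\D_{j+1}$. Then $\log|\Pi|$ would be of order $B\ell$, and there would be no gap from Exp4. The next two lemmas replace the factor $M$ by $M^{O(1/m)}$.

\begin{lemma}\label{lem:moment}
Let $r:\X_j\times\A\to[0,\infty)$ be fixed, with $\frac1d\sum_a r(x,a)=1$ for every $x$. Then, over the design of market $j$,
\[
\E\max_u\prod_{x\in\X_j}\sqrt{r(x,\pi_{j,u}(x))}\le md\,M^{8/m}.
\]
\end{lemma}

\begin{lemma}[Masking]\label{lem:mask}
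Fix a score $\theta$, and let $G(y)$ be the fraction of maps $\omega:\X_j\to\A$ with $\theta(\omega)\ge y$. With probability at least $1-\eta$ over the design of market $j$,
\[
G\Big(\max_u\theta(\pi_{j,u})\Big)\ge e^{-4v}.
\]
\end{lemma}

Now fix a $q$-call algorithm. A call belongs to market $j$ if the next action is taken in market $j$. Calls after the last action can be ignored. In the \emph{truncated run}, calls in market $j$ are answered by optimizing over $\Pi_1\cup\dots\cup\Pi_j$ only. The true and truncated runs share all their randomness.

\begin{lemma}\label{lem:trunc}
The true run and the truncated run coincide with probability at least $1-3T^{-2}$.
\end{lemma}

In the truncated run, the oracle carries no information about the current secret. The first $\ell$ observations of the secret cell look like those of any other cell. The learner must therefore test cells one by one, and by \eqref{eq:params} this search costs at least as much as it can gain.

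\begin{lemma}[Cold start]\label{lem:cold}
Averaged over the instance, the truncated run satisfies $\E\sum_t Y_t(A_t)\le T/2+4/T$.
\end{lemma}

This is the only step that uses bandit feedback. With full feedback, all cells would be tested at once and at no cost. Together the lemmas give the following bound, from which all our theorems follow.

\begin{proposition}\label{prop:master}
Let $\varepsilon\in(0,1]$ and let $B\ge1$ be an integer with
\[
B^3\le\frac{\varepsilon T}{d\log N}\qquad\text{and}\qquad B\le\frac{\log N}{5000\log(qT)} .
\]
Then $m$ and $\ell$ can be chosen so that \eqref{eq:params} holds, $|\Pi|\le N$ always, and every $q$-call algorithm has regret at least $\sqrt{B\varepsilon dT\log N}/2000$ on some realization of the instance.
\end{proposition}

The proofs are in Appendices~\ref{app:mask}--\ref{app:main}.

\section{Extension to KL and $f$-divergence Uncertainty Sets}

Taking $\varepsilon$ small places every market close to a single nominal environment.

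\begin{theorem}\label{thm:kl}
Let $\delta>0$ and $\varepsilon=\min\{1,\delta/\log(8T)\}$. Suppose $\varepsilon T\ge d\log N$ and $\log(qT)\le c\log N$. Then
\[
R^*_{\rm DRO}(\delta,q)\ge c\,\min\left\{(\varepsilon T)^{2/3}(d\log N)^{1/3},\quad \log N\sqrt{\frac{\varepsilon dT}{\log(qT)}}\right\}.
\]
\end{theorem}

Thus, for fixed $\delta>0$ and rich classes, Algorithm~\ref{alg} is optimal up to a factor $O(\log^{2/3}T)$, although it uses neither $\P_0$ nor $\delta$.

As in \cite{si}, we also consider the Cressie--Read divergences
\[
D_k(\P\|\P_0)=\E_{\P_0}f_k\Big(\frac{{\rm d}\P}{{\rm d}\P_0}\Big),\qquad f_k(y)=\frac{y^k-ky+k-1}{k(k-1)} .
\]
Let $R^{*,k}_{\rm DRO}(\delta,q)$ be the distributionally robust regret with $D_k$ in place of $D$.

\begin{theorem}\label{thm:f}
Let $1<k<2$, $0<\delta\le1$ and $\Lambda=(k-1)\delta T/(8d\log N)$. If $1\le\Lambda^{1/(k+2)}\le c\log N/\log(qT)$, then
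\[
R^{*,k}_{\rm DRO}(\delta,q)\ge c\,\Lambda^{2/(k+2)}\,d\log N .
\]
\end{theorem}

Since $2/(k+2)>1/2$, the rate of Exp4 is unattainable for every Cressie--Read divergence strictly between KL and $\chi^2$. We do not claim that this exponent is sharp. Both theorems are proved in Appendix~\ref{app:ext}.

\section{Conclusion}

A batch policy optimizer supports near-optimal online learning under concept drift with bandit feedback, and under announced covariate shift with full feedback. We have shown that it does not under announced covariate shift with bandit feedback, and we have found the exact rate for rich policy classes. Efficient transfer across markets therefore needs more access to the class, such as the ability to sample from exponential weights, or more structure in the rewards. It remains open whether the third term of \eqref{eq:rate} is attainable for small classes.

\appendix
\section{Proofs of Main Results}

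\subsection{Auxiliary Results}

We use the following standard facts.
\begin{enumerate}
\item[(F1)] (Chernoff.) If $Z$ is binomial with mean $\mu$ and $0<\zeta\le1$, then $\Pr(|Z-\mu|>\zeta\mu)\le2e^{-\zeta^2\mu/3}$. If $\mu\le\bar\mu$, then $\Pr(Z>2\bar\mu)\le e^{-\bar\mu/3}$.
\item[(F2)] (Sauer--Shelah.) Halfspaces cut out at most $(n+1)^{p+1}$ subsets of any $n$ points in $\mathbf R^p$.
\item[(F3)] If $Z$ is a real random variable and $G(y)=\Pr(Z\ge y)$, then $\Pr(G(Z)\le\alpha)\le\alpha$ for all $\alpha\ge0$.
\item[(F4)] (Agarwal et al.\ \cite{agarwal}.) For $n$ i.i.d.\ rounds and $0<\alpha<1$, there is an algorithm that makes $\mathrm{poly}(n,d,\log(N/\alpha))$ oracle calls and, with probability at least $1-\alpha$, earns within $O(\sqrt{dn\log(nN/\alpha)}+d\log(nN/\alpha))$ of the total reward of the policy in $\Pi$ with the highest mean reward.
\end{enumerate}

We also need two elementary inequalities.

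\begin{lemma}\label{lem:elem}
(a) For $y_0,y_1\ge0$ and $\lambda\ge1$,
\[
\left(\tfrac34y_0^\lambda+\tfrac14y_1^\lambda\right)^{1/\lambda}\le\tfrac34y_0+\tfrac14y_1+2\lambda\left[(y_0-1)^2+(y_1-1)^2\right].
\]
(b) For $0<r\le d$, we have $r\log^2r\le(2+\log d)(r\log r-r+1)$.
\end{lemma}

\begin{proof}
(a) Let $\bar y=\frac34y_0+\frac14y_1$ and $\gamma=\max_i|y_i-1|$. If $\lambda\gamma\ge1$, the left side is at most $\max_iy_i\le\bar y+2\gamma\le\bar y+2\lambda\gamma^2$. If $\lambda\gamma<1$, then
\[
y_i^\lambda\le e^{\lambda(y_i-1)}\le1+\lambda(y_i-1)+\lambda^2\gamma^2 .
\]
Averaging and using $(1+y)^{1/\lambda}\le1+y/\lambda$ for $y\ge-1$ bounds the left side by $\bar y+\lambda\gamma^2$.

(b) Let $y\ge0$. For $r=e^{-y}$, the inequality with factor $2$ is equivalent to $1+y+y^2/2\le e^y$. For $r=e^y$, the inequality with factor $2+y\le 2+\log d$ is equivalent to $(2+y)e^{-y}+y-2\ge0$. This function vanishes at $0$ and has derivative $1-(1+y)e^{-y}\ge0$.
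\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

Condition on the roster and all reward vectors, and define the convex functions
\[
\Phi_t(\theta)=\E\max_{\pi\in\Pi}\Big(\theta(\pi)+\sum_{s>t}\xi_s(\pi)\Big).
\]
Condition further on the past before round $t$. Write $\theta=\theta_{t-1}$ and $p_a=\Pr(\pi_t(X_t)=a)$. Evaluating the maximum at $\pi_t$ shows that
\[
g_a^{\pm}\triangleq\Phi_t(\theta\pm\varphi_{t,a})-\Phi_t(\theta)\mp wp_a\ge0 .
\]
By the definition of $\xi_t$, we have $\Phi_{t-1}(\theta)-\Phi_t(\theta)=\sum_a(g_a^++g_a^-)/w$. Each action is explored with probability $1/w$, so convexity gives
\[
\E\,\Phi_t(\theta_t)-\Phi_t(\theta)\le\sum_aY_t(a)\left(p_a+g_a^+/w\right).
\]
Subtracting, $\E\,\Phi_t(\theta_t)-\Phi_{t-1}(\theta_{t-1})\le\sum_ap_aY_t(a)\le\E Y_t(A_t)+d/w$. We sum over $t$ and use
\[
\E\,\Phi_T(\theta_T)\ge\max_\pi\E\,\theta_T(\pi)=\max_\pi\sum_tY_t(\pi(X_t))
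\]
to bound the regret by $\Phi_0(0)+dT/w$.

Take $\lambda=\sqrt{\log N/(wT)}$. Then $\lambda w\le\sqrt2$, so $\cosh(\lambda w)-1\le\lambda^2w^2$, and the exponential moment bound gives
\[
\Phi_0(0)\le\frac{\log N}{\lambda}+\frac{2T}{\lambda w}\big(\cosh(\lambda w)-1\big)\le3\sqrt{wT\log N}.
\]
Substituting $w$ bounds the regret by $(3\sqrt2+\frac12)T^{2/3}(d\log N)^{1/3}$.

For the second claim, apply (F4) with $\alpha=1/T$. A market of length $n$ contributes expected regret at most $n$, and hence $O(\sqrt{dn\log N})$. The Cauchy--Schwarz inequality over the markets finishes the proof. \qed

\subsection{Proofs of Lemmas~\ref{lem:moment} and~\ref{lem:mask}}\label{app:mask}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Put $\rho=\sqrt r$ and $\lambda=m/8\ge1$. Fix a cell $(s,b)$ and let $W_i=\prod_x\rho(x,\pi_{j,(s,b,i)}(x))$. Condition on the segments and safe actions. By Jensen's inequality and the independence of the bits,
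\[
\E\big[\max_iW_i\mid S,\sigma\big]\le\Big(\sum_i\E[W_i^\lambda\mid S,\sigma]\Big)^{1/\lambda}=M^{1/\lambda}\prod_x\nu_x ,
\]
where
\[
\nu_x=\begin{cases}
\rho(x,\sigma(x)) & \text{if } S(x)\ne s,\\[2pt]
\left(\frac34\rho(x,\sigma(x))^\lambda+\frac14\rho(x,\sigma(x)+b)^\lambda\right)^{1/\lambda} & \text{if } S(x)=s.
\end{cases}
\]
The variables $\nu_x$ are independent. Let $h_x=\frac1d\sum_a(\rho(x,a)-1)^2$. Since $\rho(x,\cdot)^2$ averages to one, $\rho(x,\cdot)$ averages to $1-h_x/2$. Both $\sigma(x)$ and $\sigma(x)+b$ are uniform on $\A$ and independent of $S(x)$. Lemma~\ref{lem:elem}(a) therefore gives
\[
\E\nu_x\le1-\frac{h_x}2+\frac1m\cdot4\lambda h_x=1 .
\]
Hence $\E\max_iW_i\le M^{8/m}$. Summing over the fewer than $md$ cells proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
Let $\mathbf U$ be the uniform distribution on maps $\X_j\to\A$, and let $p$ be the fraction of maps that maximize $\theta$. If $p\ge e^{-2v}$, the claim holds for every design. So assume $p<e^{-2v}$.

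For $\beta\ge0$, define
\[
r_\beta(x,a)=\frac{e^{\beta\theta(x,a)}}{\frac1d\sum_{a'}e^{\beta\theta(x,a')}},
\]
and let $\mathbf Q_\beta$ be the product distribution with density $\prod_xr_\beta(x,\omega(x))$ with respect to $\mathbf U$. The function $\beta\mapsto D(\mathbf Q_\beta\|\mathbf U)$ is continuous, vanishes at $0$, and tends to $\log(1/p)>2v$. Fix $\beta>0$ at which it equals $2v$. This choice does not depend on the design. Write $r=r_\beta$, $\mathbf Q=\mathbf Q_\beta$ and
\[
Z(\omega)=\sum_x\log r(x,\omega(x)).
\]
Then $Z(\omega)$ is a strictly increasing affine function of $\theta(\omega)$. It therefore suffices to show that $\max_uZ(\pi_{j,u})\le v$ with probability at least $1-\eta$, and that $\mathbf U(Z\ge v)\ge e^{-4v}$.

The first statement follows from Lemma~\ref{lem:moment} and Markov's inequality:
\[
\Pr\Big(\max_uZ(\pi_{j,u})>v\Big)\le e^{-v/2}md\,M^{8/m}=\frac{\eta^2}{md}\le\eta .
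\]
For the second, note that under $\mathbf Q$ the variable $Z$ is a sum of independent terms and has mean $2v$. Since $r\le d$, Lemma~\ref{lem:elem}(b) gives
\[
\mathbf{Var}_{\mathbf Q}(Z)\le\sum_x\frac1d\sum_ar(x,a)\log^2r(x,a)\le(2+\log d)\,2v\le\frac{v^2}2 .
\]
The last step uses $v\ge4\log(8d)\ge4(2+\log d)$. By Chebyshev's inequality, $\mathbf Q(v\le Z\le3v)\ge1/2$. Consequently,
\[
\mathbf U(Z\ge v)\ge\E_{\mathbf Q}\big[e^{-Z}\one\{v\le Z\le3v\}\big]\ge\tfrac12e^{-3v}\ge e^{-4v}. \qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:trunc}}

We first remove ties. The lexicographic order on the finite set $\A^{\X}$ is induced by a fixed score. Adding a small enough multiple of that score to a query yields a score that is injective on $\A^{\X}$ and ranks maps exactly as the oracle does. This modification does not depend on $\Pi$. We may therefore assume that all queries are injective on $\A^{\X}$.

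\emph{Step 1: the decoys hit every large halfspace.} For $1\le l<B$, let
\[
\alpha_l=e^{-4v}\,\eta\,\Gamma^{-(B-l-1)} .
\]
Call a set of maps $\X_{>l}\to\A$ a \emph{halfspace} if it has the form $\{\omega:\theta(\omega)\ge y\}$. Encoding maps by indicator vectors embeds them in dimension $p=d|\X_{>l}|\le T^6$, and their number is at most $e^p-1$. By (F2), there are at most $e^{p(p+1)}\le e^{2T^{12}}$ halfspaces. The list $\D_l$ misses a given halfspace of uniform measure at least $\alpha_l$ with probability at most
\[
\exp(-\alpha_l\Gamma^{B-l})\le e^{-3T^{12}} .
\]
Let $\mathcal N$ be the event that, for every $l<B$, the list $\D_l$ meets every halfspace of measure at least $\alpha_l$. Then $\Pr(\mathcal N^c)\le Be^{-T^{12}}\le T^{-2}$. This event covers all scores at once, including those that depend on $\D_l$.

\emph{Step 2: one query.} Fix a score $\theta$ and an index $l<B$. Put
\[
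V'=\max_u\theta(\pi_{l+1,u}),\qquad V''=\max_{\omega\in\D_{l+1}}\theta(\omega).
\]
Let $G'(y)$ and $G''(y)$ be the fractions of maps with score at least $y$ on $\X_{l+1}$ and on $\X_{>l+1}$, respectively. Define the event
\[
\mathcal F_l(\theta)=\big\{G'(V')<e^{-4v}\big\}\cup\big\{G''(V'')<\eta\,\Gamma^{-(B-l-1)}\big\}.
\]
It depends only on the design of market $l+1$ and on $\D_{l+1}$. By Lemma~\ref{lem:mask}, (F3) and a union bound over $\D_{l+1}$, it has probability at most $2\eta$.

Outside $\mathcal F_l(\theta)$, the halfspace of maps on $\X_{>l}$ with score at least $V'+V''$ has measure at least $G'(V')G''(V'')\ge\alpha_l$. On $\mathcal N$, it contains some $\omega\in\D_l$. The policy $(\pi_1^*,\dots,\pi_l^*,\omega)$ belongs to $\Pi_l$ and scores at least as much as every member of $\Pi_{l+1}$. Thus, for every $\theta$,
\begin{equation}\label{eq:dominate}
\max_{\pi\in\Pi_l}\theta(\pi)\ge\max_{\pi\in\Pi_{l+1}}\theta(\pi)\qquad\text{on }\mathcal N\setminus\mathcal F_l(\theta).
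\end{equation}

\emph{Step 3: adaptive queries.} Let $\mathcal H_j$ be the $\sigma$-algebra generated by the roster, the algorithm's randomness, the reward noise, and the designs, secrets and decoy lists with index at most $j$. The truncated run up to the end of market $j$ is $\mathcal H_j$-measurable. For $l\ge j$, the design of market $l+1$ and the list $\D_{l+1}$ are independent of $\mathcal H_j$. Let $\theta^{(n)}$ be the $n$-th query of the truncated run, and let $\mathcal E_{n,j}$ be the event that it is made in market $j$. Conditioning on $\mathcal H_j$ gives
\[
\Pr\big(\mathcal E_{n,j}\cap\mathcal F_l(\theta^{(n)})\big)\le2\eta\Pr(\mathcal E_{n,j}),\qquad j\le l<B.
\]
The sum of these probabilities over $n$, $j$ and $l$ is at most $2qB\eta\le2T^{-2}$.

Suppose that $\mathcal N$ holds and none of these events occurs. For each call in market $j$, chaining \eqref{eq:dominate} over $l\ge j$ shows that the unique maximizer over $\Pi$ lies in $\Pi_1\cup\dots\cup\Pi_j$. Every truncated answer is then the true answer, and by induction the two runs coincide. \qed

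\subsection{Proof of Lemma~\ref{lem:cold}}

Let $J=m(d-1)\ge8$ be the number of cells, and let $H=\min\{\ell J/4,T\}$.

\emph{Step 1: a regular roster and design.} Let $\mathcal G$ be the event that the following three conditions hold.
\begin{enumerate}
\item[(i)] The non-idle contexts on the roster are distinct.
\item[(ii)] In each market, at most $H$ rounds fall in each segment.
\item[(iii)] In each market $j$, for every set of at most $\ell$ contexts in $\X_j$ and every binary pattern on that set, the fraction of words with that pattern is within a factor $1\pm T^{-3}$ of the pattern's probability under independent Bernoulli$(1/4)$ bits.
\end{enumerate}
Condition (i) fails with probability at most $T^2/T^4$.

Distinct contexts have independent segments. So the probability that (i) holds and a given segment violates (ii) is at most the probability that a binomial variable of mean at most $2\varepsilon T/(Bm)$ exceeds $\ell J/4$. By \eqref{eq:params}, this mean is at most $\ell J/8$. By (F1), the probability is at most $e^{-\ell J/24}\le T^{-4}$. There are $Bm\le T^2$ segments in all.

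For (iii), each market has at most $(2T^4+1)^\ell\le T^{5T}$ pairs of a set and a pattern. Each pattern has probability at least $4^{-\ell}$. By (F1) and the choice of $M$, condition (iii) fails with probability at most $2T^{5T+1}e^{-T^3/3}\le T^{-2}$.

Altogether, $\Pr(\mathcal G^c)\le3T^{-2}$.

\emph{Step 2: change of measure.} Fix a market $j$, and condition on all randomness except $u_j$ and the reward noise of market $j$. This determines whether $\mathcal G$ holds, and we assume that it does. The class $\Pi_1\cup\dots\cup\Pi_j$ does not depend on $u_j$. Hence each action of the truncated run in market $j$ is now a deterministic function of the earlier rewards observed in that market. From here on, $t$ ranges over the rounds of market $j$.

Say that round $t$ \emph{pulls} the cell $\kappa=(s,b)$ if $X_t\in\X_j$, $S(X_t)=s$ and $A_t=\sigma(X_t)+b$. Let $\tau_\kappa$ be the round of the $(\ell+1)$-st pull of $\kappa$, with $\tau_\kappa=\infty$ if there is none. Define
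\[
F_\kappa=\sum_{t<\tau_\kappa}\Big(Y_t(A_t)-\frac12\Big)+\frac H2\,\one\{\tau_\kappa<\infty\},
\]
so that $|F_\kappa|\le T$. Let $\E_\kappa$ denote expectation given $(s_j,b_j)=\kappa$, with $i_j$ still uniform. Whether $t\ge\tau_\kappa$ is decided before the reward of round $t$ is seen. Under $\E_\kappa$, a round outside segment $s$ has conditional mean reward at most $1/2$, and by (ii) at most $H$ rounds lie in segment $s$. Therefore
\begin{equation}\label{eq:stop}
\E_\kappa\sum_t\Big(Y_t(A_t)-\frac12\Big)\le\E_\kappa F_\kappa .
\end{equation}

Let $\E_\varnothing$ denote expectation when the same strategy faces independent Bernoulli rewards, with mean $1/4$ on every pull and mean $1/2$ in all other rounds. The variable $F_\kappa$ is a function of the sequence of rewards observed before $\tau_\kappa$. Any such sequence involves at most $\ell$ pulls of $\kappa$, at contexts that are distinct by (i) and are determined by the sequence. The ratio of its probabilities under $\E_\kappa$ and $\E_\varnothing$ is the fraction of words that match the rewards of those pulls, divided by the Bernoulli$(1/4)$ probability of these rewards. By (iii), this ratio is within $T^{-3}$ of one. Hence
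\begin{equation}\label{eq:change}
\E_\kappa F_\kappa\le\E_\varnothing F_\kappa+T^{-2}.
\end{equation}

\emph{Step 3: searching does not pay.} Let $n_\kappa$ be the number of pulls, of any cell, before round $\tau_\kappa$. Then
\[
\E_\varnothing F_\kappa=\E_\varnothing\Big[-\frac{n_\kappa}4+\frac H2\,\one\{\tau_\kappa<\infty\}\Big].
\]
Consider an outcome in which exactly $r$ cells have $\tau_\kappa<\infty$. The $i$-th of these cells, in order of $\tau_\kappa$, has $n_\kappa\ge i\ell$. Each of the other $J-r$ cells has $n_\kappa\ge r\ell$. Thus
\[
\sum_\kappa n_\kappa\ge\ell\Big(\frac{r^2}2+r(J-r)\Big)\ge\frac{\ell rJ}2\ge2rH ,
\]
and so $\sum_\kappa\E_\varnothing F_\kappa\le0$.

Averaging \eqref{eq:stop} and \eqref{eq:change} over $\kappa$ shows that, on $\mathcal G$, the expected total reward of each market exceeds half its length by at most $T^{-2}$. Over all markets, the expected excess is at most $BT^{-2}+T\Pr(\mathcal G^c)\le4/T$. \qed

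\subsection{Proofs of Proposition~\ref{prop:master} and Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:master}]
Write $L=\log(qT)$ and choose
\[
\ell=\left\lfloor\frac{\log N}{200}\right\rfloor,\qquad m=\left\lceil\sqrt{\frac{16\varepsilon T}{B\ell(d-1)}}\right\rceil .
\]
The assumptions give $\log N\ge5000BL$ and $T\ge\varepsilon T\ge d\log N\ge6900$. Hence $12\log T\le\log N/400\le\ell\le T$. The quantity under the square root lies between $3200$ and $12800$ times $\varepsilon T/(Bd\log N)$, and this ratio is at least $B^2$. Therefore
\begin{equation}\label{eq:m}
56B\le m\le120\sqrt{\frac{\varepsilon T}{Bd\log N}}\le T ,
\end{equation}
and \eqref{eq:params} holds.

\emph{Size of the class.} Since $md/\eta\le qT^5$, we have
\[
\log\Gamma\le4v+\log(4qT^{15})\le\frac{64\log M}m+96L .
\]
Using $|\Pi|\le BmdM\,\Gamma^{B}$, $B\le m$ and $\log M\le\ell\log4+9L$, we obtain
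\[
\log|\Pi|\le3L+65\log M+96BL\le91\ell+700BL\le\log N .
\]

\emph{Regret.} In market $j$, the comparator $\pi^*$ earns $1$ when $X_t\in\X_j$, $S(X_t)=s_j$ and $z_{i_j}(X_t)=1$. Averaged over the instance, this event has probability $\varepsilon/(4m)$. Otherwise $\pi^*$ has mean reward $1/2$. Its average total reward is therefore $T/2+\varepsilon T/(8m)$.

By Lemmas~\ref{lem:trunc} and~\ref{lem:cold}, the algorithm's average total reward is at most $T/2+7/T\le T/2+1$. Hence some realization of the instance has regret at least
\[
\frac{\varepsilon T}{8m}-1\ge\frac{\sqrt{B\varepsilon dT\log N}}{960}-1\ge\frac{\sqrt{B\varepsilon dT\log N}}{2000}.
\]
Here we used \eqref{eq:m} and $\sqrt{B\varepsilon dT\log N}\ge d\log N\ge6900$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The number
\[
B_0=\min\left\{B,\ \Big(\frac{T}{d\log N}\Big)^{1/3},\ \frac{\log N}{5000\log(qT)}\right\}
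\]
is at least one. Apply Proposition~\ref{prop:master} with $\varepsilon=1$ and $\lfloor B_0\rfloor\ge B_0/2$ markets. The additional properties hold by construction.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:kl} and~\ref{thm:f}}\label{app:ext}

For the instance of Section~\ref{sec:instance}, define $\P_0$ as follows. With probability $1-\varepsilon$, the context is $x_0$ and the rewards are independent Bernoulli$(1/2)$. With probability $\varepsilon$, the context is uniform on $\X_1\cup\dots\cup\X_B$ and the rewards are independent Bernoulli$(1/4)$. This distribution does not depend on the random choices in the construction, so Proposition~\ref{prop:master} applies to algorithms that know it.

The density ${\rm d}\P_j/{\rm d}\P_0$ equals one at $x_0$ and vanishes on the regions other than $\X_j$. On $\X_j$ it is at most $8B$: the context contributes a factor $B$, the safe action at most $2$, and the secret action at most $4$. Since $\P_j(X\in\X_j)=\varepsilon$,
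\begin{equation}\label{eq:div}
D(\P_j\|\P_0)\le\varepsilon\log(8B),\qquad
D_k(\P_j\|\P_0)=\frac{\E_{\P_j}[({\rm d}\P_j/{\rm d}\P_0)^{k-1}]-1}{k(k-1)}\le\frac{\varepsilon(8B)^{k-1}}{k(k-1)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:kl}]
Let $B$ be the integer part of
\[
\min\left\{\Big(\frac{\varepsilon T}{d\log N}\Big)^{1/3},\ \frac{\log N}{5000\log(qT)}\right\}.
\]
Then $1\le B\le T$, so \eqref{eq:div} gives $D(\P_j\|\P_0)\le\delta$. Proposition~\ref{prop:master} yields the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:f}]
Take $B=\lfloor\Lambda^{1/(k+2)}\rfloor$ and $\varepsilon=(k-1)\delta/(8B^{k-1})\le1$. By \eqref{eq:div}, $D_k(\P_j\|\P_0)\le\delta$. Moreover, $\varepsilon T/(d\log N)=\Lambda/B^{k-1}\ge B^3$. Proposition~\ref{prop:master} therefore gives regret at least
\[
\frac{B^2d\log N}{2000}\ge\frac{\Lambda^{2/(k+2)}d\log N}{8000}. \qedhere
\]
\end{proof}

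\end{document}
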